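# THE SAMPLE COMPLEXITY OF THE SECOND BEST IN MATCHING MARKETS: TIGHT RATES AND A JUMP IN THE COST OF CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how many samples are needed to learn a second-best mechanism in a matching market. The market has $d$ agents with independent types in $[0,h]$ and allows at most $r$ simultaneous trades. The learned mechanism must be universally truthful and ex-post individually rational. With probability $1-\gamma$, it must also run no expected deficit and come within $\varepsilon$ of the second-best gains from trade. The best previous bound was $\widetilde\Theta(drh^2/\varepsilon^2)$ samples per agent. We show that the answer is $\Theta\big(rh^2\varepsilon^{-2}(d+r\log\frac1\gamma)\big)$ when $\varepsilon\le ch\sqrt r$ and $\Theta\big(rh^2\varepsilon^{-2}(d+\log\frac1\gamma)\big)$ when $Ch\sqrt r\le\varepsilon\le crh$, for universal constants $c$ and $C$. Thus no logarithmic factor is needed at constant confidence, and a constant-factor change in accuracy can change the sample complexity by a factor of order $r$.

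Our first learner validates only three mechanisms. Our second outputs a mechanism that truthfully sets its own budget multiplier from the reports. A market with two mutually exclusive groups of trades shows that this saving is impossible at finer accuracy.

## 1 INTRODUCTION

A matching market consists of buyers $B$, sellers $S$, and a downward-closed family $\mathcal F$ of matchings between them. There are at most $d$ agents, and each feasible matching has at most $r$ edges. Values and costs are private, lie in $[0,h]$, and follow a product distribution $D$. A platform that respects incentives and participation, and receives no subsidy, cannot in general realize all gains from trade (GFT) (Myerson & Satterthwaite, 1983). The most it can obtain when it knows $D$ is the *second best*, $\mathrm{SB}(D)$.

A platform that sees only samples from $D$ can fail in two ways: it can lose GFT, or it can commit to a mechanism that loses money in expectation. Shi et al. (2026) studied this learning problem for bilateral trade. Anonymous (2026) treated general matching markets and proved that $\widetilde\Theta(drh^2/\varepsilon^2)$ samples per agent are necessary and sufficient for additive error $\varepsilon$.

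That upper bound loses logarithmic factors in estimating the marginals, in bounding the budget multiplier, and in validating a grid of mechanisms. The accompanying lower bound does not involve the failure probability $\gamma$, which controls the risk of deploying a loss-making mechanism. We therefore ask: *How does the sample complexity depend on $d$, $r$, $\varepsilon$ and $\gamma$, up to constant factors?*

| Market setting | Upper bound | Lower bound |
|---|---|---|
| Regular bilateral trade (Shi et al., 2026) | $O\big(\frac{h^2}{\varepsilon^2}\log^2\frac h\varepsilon\log\frac1\gamma\big)$ | $\Omega\big(\frac{h^2}{\varepsilon^2}\big)$ |
| Matching markets (Anonymous, 2026) | $\widetilde O\big(\frac{drh^2}{\varepsilon^2}\big)$ | $\Omega\big(\frac{drh^2}{\varepsilon^2}\big)$ |
| Matching markets, $\varepsilon\le ch\sqrt r$ (Theorem 1.1) | $O\big(\frac{rh^2}{\varepsilon^2}(d+r\log\frac1\gamma)\big)$ | same order |
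| Matching markets, $Ch\sqrt r\le\varepsilon\le crh$ (Theorem 1.1) | $O\big(\frac{rh^2}{\varepsilon^2}(d+\log\frac1\gamma)\big)$ | same order |

Table 1: Samples per agent for learning the second best to additive error $\varepsilon$.

### 1.1 Our Contributions

Let $m^\star$ be the worst-case number of samples per agent, over all such markets and all Borel product distributions.

**Theorem 1.1.** *There are universal constants $c,C>0$ such that, for all integers $r\ge1$ and $d\ge2r$, all $0<\gamma\le1/4$, and all $0<\varepsilon\le crh$,*

$$
m^\star=\begin{cases}\Theta\Big(\dfrac{rh^2}{\varepsilon^2}\Big(d+r\log\dfrac1\gamma\Big)\Big)&\text{if }\varepsilon\le ch\sqrt r,\\[3mm]
\Theta\Big(\dfrac{rh^2}{\varepsilon^2}\Big(d+\log\dfrac1\gamma\Big)\Big)&\text{if }\varepsilon\ge Ch\sqrt r.\end{cases}
$$

*For every $\varepsilon\le crh$, the first expression is an upper bound and the second is a lower bound.*

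In particular, $m^\star=\Theta(drh^2/\varepsilon^2)$ throughout the range of $\varepsilon$ whenever $\log(1/\gamma)=O(d/r)$, which includes every constant $\gamma$. At higher confidence the two regimes separate. For $d=2r$ and $\gamma=e^{-r}$, accuracy $ch\sqrt r$ takes $\Theta(r^2)$ samples, while accuracy $Ch\sqrt r$ takes $\Theta(r)$. We locate this jump only up to a constant factor in $\varepsilon$. The proof has four parts.

**A multiplicative guarantee for the frontier.** Like Anonymous (2026), we learn a family of mechanisms $M_\lambda$ that nearly maximize GFT plus $\lambda$ times revenue. We summarize each agent's estimation error by one random variable with an exponential tail. Only the sum of these variables matters, so no union bound over agents or thresholds is needed. The resulting guarantee is multiplicative and holds for all $\lambda$ at once. It requires neither shading nor discretization.

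**Three candidates suffice.** The empirical frontier is convex in $\lambda$. We take the two endpoints and the midpoint of an interval on which it is nearly minimal. A mixture of two of these three mechanisms is nearly optimal, and its budget balance can be certified by estimating its GFT.

**Calibrating on the reports.** When $\varepsilon\ge Ch\sqrt r$, validation can be dropped. The mechanism draws $\lambda$ from a Gibbs density built from the reported profile, and integration by parts shows that this balances the budget. To preserve truthfulness, a trade is executed only if its two agents could not have changed the draw.

**The lower bound.** Consider a market that must choose between a loss-making group of trades and a profitable one. The optimal choice turns on fluctuations of size $h\sqrt r$, but it moves the budget by order $rh$. Any mechanism with error well below $h\sqrt r$ must follow these fluctuations, which makes its budget unusually sensitive to the distribution.

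### 1.2 Related Work

**Gains from trade and matching markets.** The virtual-surplus description of the second best comes from Myerson (1981), Myerson & Satterthwaite (1983), and Brustle et al. (2017). For known distributions, Babaioff et al. (2026) and Bei et al. (2026) compare the second best with the first best under downward-closed matching constraints. Our second mechanism combines three existing tools: the exponential mechanism (McSherry & Talwar, 2007), sampling by a Poisson race (Maddison et al., 2014; Li & El Gamal, 2018), and consensus with cross-checking (Goldberg & Hartline, 2003; Ha & Hartline, 2013).

**Learning and sample complexity in mechanism design.** For revenue maximization, Guo et al. (2019) and Chen et al. (2023) give bounds that are tight up to logarithms. Jin et al. (2026) remove the logarithms for a single buyer, using a multiplicative Dvoretzky–Kiefer–Wolfowitz inequality. Our Lemma 3.2 is in the same spirit, and its proof builds on the martingale of Reeve (2024).

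The closest work is Anonymous (2026). We take from it the model, the common coordinates for buyers and sellers, the decomposition into single-agent threshold events, the idea of mixing validated frontier mechanisms, and the star-forest shape of one lower bound. The posted-spread argument in Lemma 2.2 follows Shi et al. (2026). Our contributions are the logarithm-free frontier bound, the two calibration methods, and the lower bounds in $\gamma$. No result of these two papers is used without proof.

## 2 PRELIMINARIES

### 2.1 Model and Benchmark

We rescale so that $h=1$. Let $A=B\cup S$. Buyer $i$ has value $v_i\in[0,1]$, seller $j$ has cost $c_j\in[0,1]$, and utilities are quasilinear. A mechanism $M$ maps reports to a matching $N\in\mathcal F$, buyer payments $p_i$, and seller receipts $p_j$. Set

$$\mathrm{GFT}_D(M)=\mathbb E\sum_{(i,j)\in N}(v_i-c_j),\qquad \mathrm{Rev}_D(M)=\mathbb E\Big[\sum_{i\in B}p_i-\sum_{j\in S}p_j\Big].$$

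Call $M$ *admissible* under $D$ if it is Bayesian incentive compatible and interim individually rational (IR). Call it *weakly budget balanced* (WBB) if $\mathrm{Rev}_D(M)\ge0$. The second best $\mathrm{SB}=\mathrm{SB}(D)$ is the supremum of GFT over admissible WBB mechanisms. We say that $M$ *succeeds* on $D$ if it is admissible, WBB, and has $\mathrm{GFT}_D(M)\ge\mathrm{SB}-\varepsilon$.

A learner knows the market and receives $m$ independent samples from each marginal. Its output must always be *universally DSIC* and ex-post IR. That is, it must be a lottery, drawn before the reports, over deterministic dominant-strategy incentive-compatible IR mechanisms. For every $D$, the output must succeed with probability at least $1-\gamma$. The number $m^\star$ is the least $m$ for which this is possible in every market with at most $d$ agents and feasible matchings of size at most $r$.

### 2.2 Known-Distribution Frontier

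**Common coordinates.** Put $y_i=v_i$ and $y_j=1-c_j$, and let $F_a$ be the law of $y_a$. Let $x_a$ indicate that $a$ trades, and put $\pi_i=p_i$ and $\pi_j=x_j-p_j$. Agent $a$ then has utility $y_ax_a-\pi_a$. For $s\in\mathbb R^A$, define

$$w(N;s)=\sum_{\{a,a'\}\in N}(s_a+s_{a'}-1),\qquad W(s)=\max_{N\in\mathcal F}w(N;s).$$

Realized GFT is $w(N;y)$, realized revenue is $\sum_a\pi_a-|N|$, and the first best is $\mathrm{FB}=\mathbb E_DW(y)$. Fix an ordering of $\mathcal F$ that lists smaller matchings first, and let $N(s)$ be the first maximizer of $w(\cdot\,;s)$.

**Lemma 2.1** (cf. Babaioff et al., 2026; Anonymous, 2026). *Let $s\in[0,1]^A$. For each agent $a$ there is $\theta_a\in[0,\infty]$, depending only on $s_{-a}$, such that*

$$W(s)=W(0,s_{-a})+(s_a-\theta_a)_+,\qquad \sum_a(s_a-\theta_a)_+\le2W(s).\tag{2.1}$$

*Agent $a$ is matched in $N(s)$ if $s_a>\theta_a$, and is unmatched if $s_a<\theta_a$ or $s_a=0$. The matching $N(s)$ is the same for all $s_a$ at which she is matched, and her partner $a'$ satisfies $\theta_a\ge1-s_{a'}$.*

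**Scores.** Fix $\lambda\ge0$. For $t,\theta\ge0$ and a distribution $F$ on $[0,1]$, let

$$g_{t,\theta}(y)=\Big(\frac{y+\lambda t}{1+\lambda}-\theta\Big)\mathbf 1\{y\ge t\},\qquad P_F(\theta)=\sup_{t\ge0}\mathbb E_F\,g_{t,\theta}.$$

If $t<\theta$, then $g_{t,\theta}\le g_{\theta,\theta}$. So the supremum may be restricted to $t\ge\theta$, where $g_{t,\theta}$ is nondecreasing with values in $[0,1]$.

The function $P_F$ is convex, nonincreasing, 1-Lipschitz, and zero on $[1,\infty)$. Minus its right derivative is therefore the tail function of a random variable $\xi\in[0,1]$ with $\mathbb E(\xi-\theta)_+=P_F(\theta)$. Take independent such variables $\xi_a$ for the marginals $F_a$, and define the *frontier*

$$\Phi_D(\lambda)=(1+\lambda)\,\mathbb E\,W\big((\xi_a)_{a\in A}\big).$$

At $\lambda=0$ the variable $\xi_a$ has law $F_a$, so $\Phi_D(0)=\mathrm{FB}$.

**Lemma 2.2.** *Every admissible $M$ satisfies $\mathrm{GFT}_D(M)+\lambda\,\mathrm{Rev}_D(M)\le\Phi_D(\lambda)$. In particular $\mathrm{SB}\le\Phi_D(\lambda)$. Moreover,*

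$$\Phi_D(\lambda)\ge(1+\lambda)\frac{\mathrm{FB}^2}{4r}.\tag{2.2}$$

Both lemmas are proved in Appendix A.

## 3 LEARNING THE LAGRANGIAN FRONTIER

Let $\widehat F_a$ be the empirical distribution of $m$ training samples of agent $a$, and let $\widehat D=\bigotimes_a\widehat F_a$. We use the mechanisms that are optimal for $\widehat D$. Proofs for this section are in Appendix B.

**Empirical scores.** Fix $a$ and $\lambda$. Let $z_1<\dots<z_k$ be her distinct sample values, and put $z_{k+1}=2$. Form the least concave majorant of the points

$$(q_j,\ell_j)=\Big(\Pr_{\widehat F_a}[y\ge z_j],\ \mathbb E_{\widehat F_a}g_{z_j,0}\Big),\qquad j=1,\dots,k+1.$$

Each maximal linear piece joins two points $j<j'$ and defines a *block* $[z_j,z_{j'})\cap[0,1]$. On this block, let $\bar y_a$ be the mean of the samples it contains, and let $\bar\phi_a=(z_jq_j-z_{j'}q_{j'})/(q_j-q_{j'})$. Both are functions of $y_a$ and $\lambda$. The *empirical score* is the positive part of the slope of the piece:

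$$s_a^\lambda(y_a)=\Big(\frac{\bar y_a+\lambda\bar\phi_a}{1+\lambda}\Big)_+ .$$

Reports below $z_1$ have score zero.

The mechanism $M_\lambda$ selects $N_\lambda(y)=N(s^\lambda(y))$. A matched agent pays her lowest winning report, $\pi_a=t_a(y_{-a})$, and the others pay nothing. From now on, $\theta_a$ refers to the score vector $s^\lambda(y)$. Define

$$X_\lambda(y)=(1+\lambda)W(s^\lambda(y)),\qquad H(\lambda)=\mathbb E_{\widehat D}X_\lambda,\qquad V(\lambda)=\mathbb E_DX_\lambda,$$

and $L(\lambda)=\mathrm{GFT}_D(M_\lambda)+\lambda\,\mathrm{Rev}_D(M_\lambda)$. The function $H$ is determined by the training sample.

**Lemma 3.1.** *The following hold for every sample and every $\lambda\ge0$.*

*(a) Scores are nondecreasing, and the score on a block is at most its left endpoint. The mechanism $M_\lambda$ is DSIC and ex-post IR, and its realized GFT lies in $[0,r]$.*

*(b) Fix $y_{-a}$ at which $a$ can trade. Then $t_a\ge\theta_a$, and*

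$$\mathbb E_{\widehat F_a}g_{t_a,\theta_a}=\mathbb E_{\widehat F_a}(s_a^\lambda-\theta_a)_+,\qquad \mathbb E_{\widehat F_a}\big[(y_a-\bar y_a)\mathbf 1\{y_a\ge t_a\}\big]=0.$$

*(c) $H=\Phi_{\widehat D}$. This function is continuous and convex, satisfies $H(2\lambda)\le2H(\lambda)$, and tends to infinity if $H(0)>0$.*

**One error variable per agent.** For $\eta\in(0,1/3]$, let

$$Z_a=\sup_U\big(|\widehat F_a(U)-F_a(U)|-\eta F_a(U)\big),\qquad Z=\sum_aZ_a,$$

where $U$ ranges over the sets $[t,1]$ and $(t,1]$. The empty set is included, so $Z_a\ge0$.

**Lemma 3.2.** *With probability at least $1-\gamma/2$, we have $Z\le\frac4{\eta m}\big(d\log3+\log\frac2\gamma\big)$.*

Assume $\varepsilon\le r$ and fix a tolerance $\tau\le\varepsilon/10$. For the analysis only, set

$$\Gamma=\max\{\mathrm{FB},\varepsilon/2\},\qquad \eta=\frac{\tau}{150\,\Gamma}.$$

The *training event* is $Z\le\eta\Gamma^2/(4r)$. By Lemma 3.2, it has probability at least $1-\gamma/2$ once

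$$m\ge C_1\frac r{\tau^2}\Big(d+\log\frac1\gamma\Big),\tag{3.1}$$

where $C_1$ is a universal constant. Let $J=\{\lambda\ge0:H(\lambda)\le4H(0)\}$.

**Lemma 3.3.** *On the training event, $|H(0)-\mathrm{FB}|\le\tau$. If also $H(0)>3\varepsilon/4$, then $\mathrm{FB}\ge\varepsilon/2$, and for every $\lambda\in J$ the four numbers $\Phi_D(\lambda),H(\lambda),V(\lambda),L(\lambda)$ are within $\tau$ of one another. For these $\lambda$, all four are at most $6\,\mathrm{FB}$, and $1+\lambda\le20r/\mathrm{FB}$.*

## 4 FROM THE LEARNED FRONTIER TO THE SECOND BEST

It remains to choose the multiplier so that the budget balances. We give one method that works at every accuracy, and a cheaper one for $\varepsilon\ge C\sqrt r$. Proofs are in Appendix C. Our results count samples, and we make no claim about running time.

**Calibration with three candidates.** If a mechanism has $\mathrm{GFT}+\lambda\,\mathrm{Rev}\ge u$ and $\mathrm{GFT}<u$, then its revenue is positive. Lemma 3.3 supplies inequalities of the first kind, so validation only has to estimate GFT.

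> **Algorithm 1** THREE-CANDIDATE LEARNER
>
> 1. Set $\tau=\varepsilon/10$ and take a training sample of size (3.1). If $H(0)\le3\varepsilon/4$, return no trade.
> 2. Let $H^*=\min_\lambda H(\lambda)$, $[\lambda_1,\lambda_3]=\{\lambda\ge0:H(\lambda)\le H^*+3\tau\}$, and $\lambda_2=(\lambda_1+\lambda_3)/2$.
> 3. On $\lceil\frac{r^2}{2\tau^2}\log\frac{12}\gamma\rceil$ fresh profiles, compute the average GFT $\widehat G_i$ of $M_{\lambda_i}$ for $i=1,2,3$.
> 4. If $\widehat G_3\ge H^*-8\tau$, return $M_{\lambda_3}$.
> 5. If $\widehat G_i\ge H^*-8\tau>\widehat G_{i+1}$ for some $i\in\{1,2\}$, return the mixture of $M_{\lambda_i}$ and $M_{\lambda_{i+1}}$ whose estimated GFT is $H^*-8\tau$. Otherwise return no trade.

**Theorem 4.1** (Upper bound at every accuracy). *For $0<\varepsilon\le r$, Algorithm 1 uses $O\big(r\varepsilon^{-2}(d+r\log\frac1\gamma)\big)$ samples per agent. Its output is always universally DSIC and ex-post IR, and it succeeds with probability at least $1-\gamma$.*

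**Calibration on the reports.** The term $r^2\log(1/\gamma)/\varepsilon^2$ comes from validation. The next learner omits that step. Here $K\ge5$ is a sufficiently large universal constant.

> **Algorithm 2** SELF-CALIBRATING LEARNER
>
> Set $\tau=\varepsilon/(2K)$ and take a training sample of size (3.1). If $H(0)\le3\varepsilon/4$, return no trade. Otherwise let $\lambda_0>0$ minimize $H(\lambda)-K\tau\log\lambda$, let $I=[\lambda_0/2,2\lambda_0]$, and put
> $$f_y(\lambda)=\lambda^K\exp(-X_\lambda(y)/\tau).$$
> Return the following mechanism $\widehat M$.
>
> 1. Before the reports, draw independent uniform points $\mu_1,\mu_2,\dots$ in $I$ and, independently, the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process.
> 2. At reports $y$, let $i(y)$ be the first index minimizing $T_i/f_y(\mu_i)$, and put $\lambda(y)=\mu_{i(y)}$.
> 3. Call an edge *stable* if no change in the reports of its two endpoints changes $i(y)$.
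> 4. Execute the stable edges of $N_{\lambda(y)}(y)$ at the payments of $M_{\lambda(y)}$. All other agents pay and receive nothing.

The minimum in step 2 exists almost surely, because $f_y$ is bounded and $T_i\to\infty$.

**Lemma 4.2.** *Fix the draws of step 1 and the reports $y_{-a}$. Either $a$ never trades, or $\lambda(y)$ is a constant $\lambda$ as $y_a$ varies and her allocation and payment coincide with those of $M_\lambda$. Hence $\widehat M$ is universally DSIC and ex-post IR.*

**Algorithm analysis.** Define the *nominal* GFT and revenue

$$\bar G_\lambda(y)=w(N_\lambda(y);\bar y),\qquad \bar R_\lambda(y)=w(N_\lambda(y);\bar\phi).$$

Matched agents have positive scores, so $X_\lambda=\bar G_\lambda+\lambda\bar R_\lambda$. We will see that $\bar R_\lambda$ is the derivative of $X_\lambda$ in $\lambda$. The factor $e^{-X_\lambda/\tau}$ therefore makes nominal revenue average to zero up to boundary terms, and the factor $\lambda^K$ adds a margin.

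Write $X,\bar G,\bar R$ for these quantities at $\lambda=\lambda(y)$, with $y\sim D$. The next two lemmas fix a sample in the training event with $H(0)>3\varepsilon/4$, and assume $\tau\ge50\sqrt r$. Their implied constants do not depend on $K$.

**Lemma 4.3.** *We have $I\subseteq J$, $\mathbb EX=O(\mathrm{FB})$, and*

$$\mathbb E\bar G\ge\mathrm{SB}-(K+O(1))\tau,\qquad \mathbb E\bar R\ge\Big(\frac K2-O(1)\Big)\frac\tau{\lambda_0}.$$

**Lemma 4.4.** *We have*

$$\mathrm{GFT}_D(\widehat M)\ge\Big(1-\frac\tau{\mathrm{FB}}\Big)\mathbb E\bar G-O(\tau),\qquad \mathrm{Rev}_D(\widehat M)\ge\mathbb E\bar R-O\Big(\frac\tau{\lambda_0}\Big).$$

For large $K$, the margin in Lemma 4.3 covers the losses in Lemma 4.4.

**Theorem 4.5** (Upper bound at coarse accuracy). *For $100K\sqrt r\le\varepsilon\le r$, Algorithm 2 uses $O\big(r\varepsilon^{-2}(d+\log\frac1\gamma)\big)$ samples per agent. Its output is always universally DSIC and ex-post IR, and it succeeds with probability at least $1-\gamma$.*

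## 5 THE LOWER BOUND

Both constructions have finite supports and use the multiplier $1/6$. The bounds apply to every learner that succeeds with probability $1-\gamma$, whether or not its output is DSIC. Proofs are in Appendix D.

For a marginal with support $z_1<\dots<z_k$, define the virtual values $\phi(z_k)=z_k$ and

$$\phi(z_j)=z_j-(z_{j+1}-z_j)\frac{\Pr[y>z_j]}{\Pr[y=z_j]}\qquad(j<k).$$

In this section the score is $s=(6y+\phi)/7$, which may be negative. A *balanced optimizer* is a lottery over deterministic monotone allocation rules that always maximizes $w(N;s)$ and has $\mathbb E\,w(N;\phi)=0$.

**Lemma 5.1.** *We have $\mathrm{SB}\le\frac76\mathbb EW(s)$. If a balanced optimizer exists, then equality holds, and the matching $N$ of any successful mechanism satisfies $\mathbb E[W(s)-w(N;s)]\le\varepsilon$.*

**A star forest.** Take $r$ disjoint stars, each with one seller and $k=\lfloor d/r\rfloor-1$ buyers, and allow all matchings. Let $p=1/(12k)$ and $\delta\le1/2$. A vector $\zeta\in\{\pm1\}^B$ defines $D_\zeta$ as follows.

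| Agent | Type $y$ | Probability | $\phi$ | $s$ |
|---|---|---|---|---|
| seller | $1$ | $1/2$ | $1$ | $1$ |
| seller | $1/8$ | $1/2$ | $-3/4$ | $0$ |
| buyer $i$ | $1$ | $p$ | $1$ | $1$ |
| buyer $i$ | $1/4$ | $p$ | $-1/2$ | $1/7$ |
| buyer $i$ | $1/32$ | $2p(1+\zeta_i\delta)$ | negative | $\frac{\zeta_i\delta}{32(1+\zeta_i\delta)}$ |
| buyer $i$ | $0$ | the rest | negative | negative |

Type $1/32$ of buyer $i$ is worth serving only if $\zeta_i=1$, so a successful mechanism must get most signs right.

**Theorem 5.2** (Lower bound at every accuracy). *For $d\ge2r$, $\gamma\le1/4$ and $\varepsilon\le cr$, we have $m^\star=\Omega\big(r\varepsilon^{-2}(d+\log\frac1\gamma)\big)$.*

**Two exclusive groups.** Take $2n$ disjoint edges, split into two groups of $n$. A matching is feasible if it lies within one group.

In the first group, every agent has type $1$ or $1/5$ with equal probability. Let $\chi_a=1$ or $\chi_a=-1$ accordingly, and put $Y=(2n)^{-1/2}\sum_a\chi_a$, summing over these $2n$ agents. In the second group, every buyer has value $b$ and every seller has cost $0$.

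**Lemma 5.3.** *There are constants $\alpha,c',n_0>0$ with the following property. For every $n\ge n_0$ there is $b\in[0,1]$ for which a balanced optimizer exists and, if $\varepsilon\le c'\sqrt n$, every successful mechanism satisfies*

$$\mathbb E[w(N;y)\,Y]\ge\alpha n.$$

Now raise the probability of each high type by order $\delta$. By Lemma 5.3, the GFT of a successful mechanism rises by order $n^{3/2}\delta$. The second best rises by only $O(n\delta)$. At $\delta$ of order $\varepsilon/n^{3/2}$, the mechanism exceeds the new second best, so it cannot be both admissible and WBB.

**Theorem 5.4** (Lower bound at fine accuracy). *For $d\ge2r$, $\gamma\le1/4$ and $\varepsilon\le c\sqrt r$, we have $m^\star=\Omega\big(r^2\varepsilon^{-2}\log\frac1\gamma\big)$.*

Theorems 4.1, 4.5, 5.2 and 5.4, with $\varepsilon$ replaced by $\varepsilon/h$, prove Theorem 1.1. The last construction relies on a general downward-closed constraint. We do not know whether the jump also occurs when $\mathcal F$ contains all matchings of a graph.

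## AI USE STATEMENT

This paper, including its proofs, was written by an AI system and has not been independently refereed.

## A PROOFS FOR SECTION 2

### A.1 Proof of Lemma 2.1

Let $W^0$ be the largest weight of a feasible matching that avoids $a$. Let $s_a+W^1$ be the largest weight of one that covers $a$, with $W^1=-\infty$ if there is none. Neither $W^0$, nor $W^1$, nor the first maximizer within either class depends on $s_a$. Put $\theta_a=W^0-W^1$.

Deleting the edge $\{a,a'\}$ from a best matching that covers $a$ shows that $\theta_a\ge1-s_{a'}\ge0$. Hence $W(s)=W^0+(s_a-\theta_a)_+$ and $W^0=W(0,s_{-a})$. The threshold statements follow.

Every edge of $N(s)$ has positive weight, since otherwise deleting it would give an earlier maximizer. So an agent with $s_a=0$ is unmatched. Finally, $(s_a-\theta_a)_+$ is zero for an unmatched agent, and is at most the weight of her edge for a matched one. Summing proves (2.1). ∎

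### A.2 Proof of Lemma 2.2

Let $\bar x_a$ and $\bar\pi_a$ be the interim allocation and payment of agent $a$. By the envelope formula (Myerson, 1981) and interim IR, $\bar x_a$ is nondecreasing and $\bar\pi_a(y)\le y\bar x_a(y)-\int_0^y\bar x_a$. Write $\bar x_a=\int_0^1\mathbf 1_{U_z}\,dz$, where $U_z=\{\bar x_a>z\}$, and let $t_z=\inf U_z$. Empty sets contribute zero below. Then

$$\bar\pi_a(y)\le\int_0^1t_z\mathbf 1_{U_z}(y)\,dz.\tag{A.1}$$

Realize $y_a$ and $\xi_a$ as nondecreasing functions of one uniform variable, independently across agents. For each $z$ there is $\theta\in[0,1]$ such that, almost surely, $\xi_a\ge\theta$ when $y_a\in U_z$ and $\xi_a\le\theta$ otherwise. Therefore

$$\mathbb E\Big[\frac{y_a+\lambda t_z}{1+\lambda}\mathbf 1_{U_z}(y_a)\Big]\le P_{F_a}(\theta)+\theta F_a(U_z)=\mathbb E[\xi_a\mathbf 1_{U_z}(y_a)].$$

If $t_z\notin U_z$, the inequality follows by letting $t\downarrow t_z$ in the definition of $P_{F_a}$. Integrating over $z$ gives $\mathbb E[y_ax_a+\lambda\pi_a]\le(1+\lambda)\mathbb E[\xi_ax_a]$. Summing over $a$ and subtracting $(1+\lambda)\mathbb E|N|$ yields

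$$\mathrm{GFT}_D(M)+\lambda\,\mathrm{Rev}_D(M)\le(1+\lambda)\mathbb E\,w(N;\xi)\le\Phi_D(\lambda).$$

For (2.2), put $\sigma=\mathrm{FB}/(2r)$ and draw $p$ uniformly from $[0,1]$. Offer the price $p+\sigma$ to buyers and $p$ to sellers, and execute a largest feasible matching among the agents who accept. This mechanism is DSIC and IR.

Both endpoints of a first-best edge $(i,j)$ accept with probability at least $v_i-c_j-\sigma$. By downward closure, the expected revenue is at least $\sigma(\mathrm{FB}-r\sigma)=\mathrm{FB}^2/(4r)$. By IR, the GFT is at least the revenue. Applying the first claim gives (2.2). ∎

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3.1

(a) Higher blocks correspond to smaller $q$, so concavity makes the score nondecreasing. Consider the block starting at $z_j$. The point $(q_j,\ell_j)$ lies on the majorant, and $(q_{j+1},\ell_{j+1})$ lies on or below it. The slope is therefore at most $(\ell_j-\ell_{j+1})/(q_j-q_{j+1})\le z_j$.

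By Lemma 2.1, the winning reports of $a$ form an upper union of blocks with positive scores. So $t_a$ exists whenever she can win, and threshold payments are DSIC and IR. Selected edges have positive weight and $s_a^\lambda(y_a)\le y_a$, so each has GFT in $[0,1]$.

(b) The threshold $t_a$ is the left endpoint of a block, so $t_a\ge s_a^\lambda(t_a)\ge\theta_a$. Adding the increments of the majorant over the winning blocks gives $\mathbb E_{\widehat F_a}g_{t_a,0}=\mathbb E_{\widehat F_a}[s_a^\lambda\mathbf 1\{y_a\ge t_a\}]$. Also $(s_a^\lambda-\theta_a)_+=(s_a^\lambda-\theta_a)\mathbf 1\{y_a\ge t_a\}$. This proves the first identity. The second holds block by block.

(c) Raising $t$ to the next point $z_j$ cannot decrease $\mathbb E_{\widehat F_a}g_{t,\theta}$. Hence, for $\theta\ge0$,

$$P_{\widehat F_a}(\theta)=\max_j(\ell_j-\theta q_j)=\mathbb E_{\widehat F_a}(s_a^\lambda-\theta)_+.$$

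Thus $s_a^\lambda(y_a)$ under $\widehat F_a$ has the law of the score variable for $\widehat F_a$, and $H=\Phi_{\widehat D}$.

At every profile, the realized GFT and revenue of $M_\lambda$ satisfy

$$\mathrm{gft}+\lambda\,\mathrm{rev}=X_\lambda(y)+(1+\lambda)\sum_a\Big(g_{t_a,\theta_a}(y_a)-(s_a^\lambda(y_a)-\theta_a)_+\Big),\tag{B.1}$$

where agents who cannot trade contribute zero. By (b), the sum has mean zero under $\widehat D$. With Lemma 2.2, this gives

$$H(\lambda)=\max_{\mu\ge0}\big\{\mathrm{GFT}_{\widehat D}(M_\mu)+\lambda\,\mathrm{Rev}_{\widehat D}(M_\mu)\big\}.$$

These affine functions have bounded slopes and nonnegative intercepts. So $H$ is continuous and convex, and $H(2\lambda)\le2H(\lambda)$. Growth to infinity follows from (2.2) applied to $\widehat D$. ∎

### B.2 Proof of Lemma 3.2

Write the samples of $a$ as a nonincreasing function of independent uniform variables $u_1,\dots,u_m$. Let $n(q)=|\{l:u_l\le q\}|$. An upper set of probability $q$ contains between $n(q^-)$ and $n(q)$ samples.

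As $q$ decreases from $1$, each process $\mathbf 1\{u_l\le q\}/q$ is a martingale. Fix $z\in(0,1)$. By independence,

$$\frac{(1+z/q)^{n(q)}}{(1+z)^m}\quad(q>0)\qquad\text{and}\qquad\frac{(1-z/q)^{n(q)}}{(1-z)^m}\quad(q>z)$$

are nonnegative martingales with mean one. By Doob's maximal inequality, both stay at most $e^{\eta mz}$ with probability at least $1-2e^{-\eta mz}$.

On this event, take logarithms and use $\frac x{1+x}\le\log(1+x)\le x$. We get

$$(1-\eta)(q-z)\le\frac{n(q)}m\le(1+\eta)(q+z)\qquad\text{for all }q,$$

where the lower bound is trivial for $q\le z$. The same bounds hold for $n(q^-)$ by taking limits. Thus $\Pr[Z_a>2z]\le2e^{-\eta mz}$. Since $Z_a\le1$, this also holds for $z\ge1$.

Integrating the tail gives $\mathbb Ee^{\eta mZ_a/4}\le3$. The $Z_a$ are independent, so $\mathbb Ee^{\eta mZ/4}\le3^d$. Markov's inequality completes the proof. ∎

### B.3 Proof of Lemma 3.3

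**Single-agent estimates.** Let $g:[0,1]\to[0,1]$ be nondecreasing. Integrating over its level sets gives

$$|\mathbb E_{\widehat F_a}g-\mathbb E_{F_a}g|\le\eta\,\mathbb E_{F_a}g+Z_a.\tag{B.2}$$

In particular, each of the two means is at least $1-\eta$ times the other, minus $Z_a$.

Suppose two such functions $g,g'$ have the same empirical mean. By (B.2), the gap $\Delta$ between their true means satisfies $\Delta\le2\eta\,\mathbb E_{F_a}g'+\eta\Delta+2Z_a$. Since $\eta\le1/3$,

$$|\mathbb E_{F_a}g-\mathbb E_{F_a}g'|\le3(\eta\,\mathbb E_{F_a}g'+Z_a).\tag{B.3}$$

**A comparison principle.** Let $\xi$ and $\xi'$ each have independent coordinates in $[0,1]$. Suppose $\mathbb E(\xi'_a-\theta)_+\ge(1-\eta)\mathbb E(\xi_a-\theta)_+-Z_a$ for all $a$ and all $\theta\ge0$. We claim that

$$\mathbb EW(\xi')\ge(1-2\eta)\mathbb EW(\xi)-Z.\tag{B.4}$$

Obtain $\xi''$ from $\xi$ by zeroing each coordinate independently with probability $\eta$. Keeping the edges of $N(\xi)$ whose endpoints both survive shows that $\mathbb EW(\xi'')\ge(1-\eta)^2\mathbb EW(\xi)$. Also $\mathbb E(\xi''_a-\theta)_+=(1-\eta)\mathbb E(\xi_a-\theta)_+$. Now replace the coordinates of $\xi''$, one at a time, by independent copies of those of $\xi'$. By the first identity in (2.1), step $a$ lowers the expectation of $W$ by at most $Z_a$. This proves (B.4).

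**A cycle of inequalities.** Fix $\lambda$, omit it from the notation, and put $Z'=(1+\lambda)Z$. Then

$$H\ge(1-2\eta)\Phi_D-Z',\qquad V\ge(1-2\eta)H-Z',\qquad L\ge(1-6\eta)V-3Z',\qquad\Phi_D\ge L.$$

For the first, (B.2) gives $P_{\widehat F_a}\ge(1-\eta)P_{F_a}-Z_a$, and we apply (B.4). For the second, apply (B.2) to $(s_a^\lambda-\theta)_+$ and use (B.4) again. For the third, take expectations in (B.1) under $D$. Conditional on $y_{-a}$, Lemma 3.1(b) lets us apply (B.3) with $g=g_{t_a,\theta_a}$ and $g'=(s_a^\lambda-\theta_a)_+$, and we sum over $a$ using (2.1). The fourth is Lemma 2.2.

Suppose a number $Q$ satisfies $\Phi_D\le Q$ and $Z'\le\eta Q$. Since $\eta\le1/750$, reading the cycle backwards gives $V,H\le2Q$. Hence

$$H\ge\Phi_D-3\eta Q,\qquad V\ge H-5\eta Q,\qquad L\ge V-15\eta Q,\qquad\Phi_D\ge L.$$

Any two of the four numbers therefore differ by at most $23\eta Q$.

**Conclusion.** On the training event, $Q=\Gamma$ is allowed at $\lambda=0$, because $\Gamma\le r$. So $|H(0)-\mathrm{FB}|\le23\eta\Gamma\le\tau$.

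If $H(0)>3\varepsilon/4$, it follows that $\Gamma=\mathrm{FB}\ge\varepsilon/2$. Then (2.2) allows $Q=\Phi_D(\lambda)$ for every $\lambda$. For $\lambda\in J$,

$$(1-23\eta)\Phi_D(\lambda)\le H(\lambda)\le4(1+23\eta)\mathrm{FB},$$

so $\Phi_D(\lambda)\le5\,\mathrm{FB}$. The four numbers differ by at most $115\eta\,\mathrm{FB}\le\tau$, and hence are at most $6\,\mathrm{FB}$. Finally, (2.2) gives $1+\lambda\le20r/\mathrm{FB}$. ∎

## C PROOFS FOR SECTION 4

On the training event, $H(0)\le3\varepsilon/4$ implies $\mathrm{SB}\le\mathrm{FB}\le\varepsilon$, so the no-trade mechanism succeeds. In proving success we may therefore assume the training event and $H(0)>3\varepsilon/4$.

### C.1 Proof of Theorem 4.1

The sample count is immediate, and the incentive properties follow from Lemma 3.1(a).

Let $G_i$ and $R_i$ be the true GFT and revenue of $M_{\lambda_i}$, and put $L_i(\lambda)=G_i+\lambda R_i$. By Hoeffding's inequality, with probability at least $1-\gamma/2$ we have $|\widehat G_i-G_i|\le\tau$ for $i=1,2,3$. Assume this event.

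Since $[\lambda_1,\lambda_3]\subseteq J$, Lemmas 2.2 and 3.3 give

$$L_i(\lambda_i)\ge H(\lambda_i)-\tau,\qquad L_i(\lambda)\le H(\lambda)+\tau\quad\text{on }[\lambda_1,\lambda_3],\qquad \mathrm{SB}\le H^*+\tau.$$

Let $\lambda^*$ minimize $H$. We examine the three candidates.

- Since $H(\lambda_3)=H^*+3\tau$, we have $L_3(\lambda_3)\ge H^*+2\tau>L_3(\lambda^*)$. As $\lambda^*<\lambda_3$, this gives $R_3>0$.
- If $\lambda_1>0$, the same argument gives $R_1<0$. Whether or not $\lambda_1=0$, we get $G_1\ge L_1(\lambda_1)\ge H^*-\tau$.
- The affine function $L_2$ is at least $H^*-\tau$ at the midpoint and at most $H^*+4\tau$ at both endpoints. It is therefore at least $H^*-6\tau$ at both endpoints.

If step 4 returns $M_{\lambda_3}$, then $R_3>0$ and $G_3\ge H^*-9\tau\ge\mathrm{SB}-\varepsilon$.

Otherwise $\widehat G_1\ge H^*-2\tau$ and $\widehat G_3<H^*-8\tau$, so step 5 finds an index $i$. The returned mixture has true GFT $G\in[H^*-9\tau,H^*-7\tau]$. Let $R$ be its revenue, and take $\lambda=\lambda_1$ if $i=1$ and $\lambda=\lambda_3$ if $i=2$. Both $L_i(\lambda)$ and $L_{i+1}(\lambda)$ are at least $H^*-6\tau$. Hence $G+\lambda R\ge H^*-6\tau>G$, which forces $R>0$. Again $G\ge\mathrm{SB}-\varepsilon$. ∎

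### C.2 Proof of Lemma 4.2

Suppose $a$ trades along an edge $e$ at some report. Since $e$ is stable, $i(y)$ does not depend on $y_a$, and neither does $\lambda=\lambda(y)$. By Lemma 2.1, whenever $M_\lambda$ matches $a$, it uses the same edge $e$. Stability of $e$ does not depend on the reports of its endpoints. So $a$ trades exactly when $M_\lambda$ matches her, and she pays the same threshold. ∎

### C.3 Proof of Lemma 4.3

**The interval.** By optimality, $K\tau/\lambda_0$ is a subgradient of $H$ at $\lambda_0$. Thus $H(\lambda_0)\le H(0)+K\tau\le2H(0)$, and $H(2\lambda_0)\le4H(0)$ by Lemma 3.1(c). Convexity gives $I\subseteq J$.

**The law of the multiplier.** Fix $y$, and let $\rho_y=f_y/\int_If_y$. By the mapping theorem, the points $(\mu_i,T_i/f_y(\mu_i))$ form a Poisson process with intensity $f_y(\lambda)\,d\lambda\,dt/|I|$. So the keys $T_i/f_y(\mu_i)$ form a homogeneous Poisson process, with independent marks of density $\rho_y$. It follows that $\lambda(y)$ has density $\rho_y$. It also follows that the ratio of the smallest key to the second smallest is uniform on $(0,1)$ and independent of $\lambda(y)$.

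**Concentration.** We use the following case of the inequality of McDiarmid & Reed (2006). Let $W\ge0$ be a function of independent variables. Suppose there are functions $W_a$, each independent of the $a$-th argument, with $0\le W-W_a\le1$ and $\sum_a(W-W_a)\le2W$. Then

$$\Pr[|W-\mathbb EW|\ge t]\le2\exp\Big(-\frac{t^2}{4(\mathbb EW+t)}\Big).$$

By (2.1), this applies to $W(s^\lambda(y))$. For $\lambda\in I$ and $u\ge1$, Lemma 3.3 and $\tau\le\mathrm{FB}$ give $(1+\lambda)(V(\lambda)+u\tau)\le140ru$. Hence

$$\Pr[|X_\lambda-V(\lambda)|\ge u\tau]\le2\exp\Big(-\frac{u\tau^2}{560r}\Big)\le2e^{-4u}.$$

Put $\Delta_\lambda=(X_\lambda(y)-H(\lambda))/\tau$. Since $|V-H|\le\tau$ on $I$, there is a universal constant $C_2$ with $\mathbb Ee^{3|\Delta_\lambda|}\le C_2$ for all $\lambda\in I$.

**Change of measure.** Let $\widehat\rho$ be the density on $I$ proportional to $\lambda^Ke^{-H(\lambda)/\tau}$. By Jensen's inequality,

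$$\rho_y(\lambda)=\frac{\widehat\rho(\lambda)e^{-\Delta_\lambda}}{\int_I\widehat\rho(\mu)e^{-\Delta_\mu}d\mu}\le\widehat\rho(\lambda)e^{-\Delta_\lambda}\int_I\widehat\rho(\mu)e^{\Delta_\mu}d\mu.$$

Hölder's inequality gives $\mathbb Ee^{2|\Delta_\lambda|+|\Delta_\mu|}\le C_2$. So for every $\lambda\in I$,

$$\mathbb E_y\big[\rho_y(\lambda)e^{|\Delta_\lambda|}\big]\le C_2\,\widehat\rho(\lambda).\tag{C.1}$$

Integrating over $\lambda$ shows that $\mathbb E|\Delta_{\lambda(y)}|\le\log C_2$. On $I$ we have $\mathrm{SB}-\tau\le H\le6\,\mathrm{FB}$. Therefore

$$\mathrm{SB}-O(\tau)\le\mathbb EX\le O(\mathrm{FB}).\tag{C.2}$$

The density $\widehat\rho$ is log-concave with a mode at $\lambda_0$, so $\widehat\rho(\lambda)\le1/|\lambda-\lambda_0|$. By (C.1),

$$\mathbb E_y\,\rho_y(\lambda_0/2)\le2C_2/\lambda_0,\qquad\mathbb E_y\,\rho_y(2\lambda_0)\le C_2/\lambda_0.\tag{C.3}$$

**Integration by parts.** Fix $y$. The points $(q_j,(1+\lambda)\ell_j)$ have fixed first coordinates, and second coordinates affine in $\lambda$. So the scores are continuous in $\lambda$, and the blocks and the signs of their slopes change at only finitely many multipliers. Between these, $(1+\lambda)w(N;s^\lambda(y))$ is affine for every $N$. Thus $X_\lambda(y)$ is continuous and piecewise affine, with derivative $\bar R_\lambda(y)$ outside a finite set.

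Outside that set,

$$\rho_y'=\rho_y\Big(\frac K\lambda-\frac{\bar R_\lambda}\tau\Big),\qquad(\lambda\rho_y)'=\rho_y\Big(K+1-\frac{\lambda\bar R_\lambda}\tau\Big).$$

Integrate over $I$ and discard the boundary terms of favorable sign:

$$\int_I\rho_y\bar R_\lambda\,d\lambda\ge\frac{K\tau}{2\lambda_0}-\tau\rho_y(2\lambda_0),\qquad\int_I\rho_y\,\lambda\bar R_\lambda\,d\lambda\le(K+1)\tau+\frac{\tau\lambda_0}2\rho_y(\lambda_0/2).$$

Now take expectations over $y$ and apply (C.3). The first inequality gives the bound on $\mathbb E\bar R$. The second, with $\bar G_\lambda=X_\lambda-\lambda\bar R_\lambda$ and (C.2), gives the bound on $\mathbb E\bar G$. ∎

### C.4 Proof of Lemma 4.4

**Unstable edges.** Changing two reports changes $X_\lambda$ by at most $2(1+2\lambda_0)$ on $I$. It therefore changes every key by a factor between $e^{-\kappa}$ and $e^\kappa$, where $\kappa=2(1+2\lambda_0)/\tau$. So all edges are stable unless the ratio of the two smallest keys is at least $e^{-2\kappa}$. By Appendix C.3, this exceptional event is independent of $(y,\lambda(y))$, and its probability is at most

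$$2\kappa\le\frac{80r}{\tau\,\mathrm{FB}}\le\frac\tau{\mathrm{FB}}.$$

Let $\bar G'$ and $\bar R'$ be the nominal GFT and revenue of the executed edges. By Lemma 3.1(a), $\bar y_a\ge s_a^\lambda$, so each edge of $N_\lambda(y)$ has nonnegative nominal GFT. Its nominal revenue is then at most $1/\lambda$ times its contribution to $X_\lambda$, and that contribution is positive. Deleting edges thus lowers $\bar G$ by at most $\bar G$, and lowers $\bar R$ by at most $2X/\lambda_0$. Using $\mathbb EX=O(\mathrm{FB})$,

$$\mathbb E\bar G'\ge\Big(1-\frac\tau{\mathrm{FB}}\Big)\mathbb E\bar G,\qquad\mathbb E\bar R'\ge\mathbb E\bar R-O\Big(\frac\tau{\lambda_0}\Big).\tag{C.4}$$

**From nominal to actual quantities.** Let $x_a$ be the allocation of $\widehat M$. Realized GFT equals $\bar G'+\sum_a(y_a-\bar y_a)x_a$, and realized revenue equals $\bar R'+\sum_a(t_a-\bar\phi_a)x_a$.

Condition on the draws of step 1 and on $y_{-a}$, and write $\mathbb E_a$ for expectation over $y_a$. If $a$ never trades, she contributes nothing. Otherwise Lemma 4.2 shows that $\lambda$, $t_a$ and $\theta_a$ are constants, and $x_a=\mathbf 1\{y_a\ge t_a\}$. Put

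$$e_a=\mathbb E_a[(y_a-\bar y_a)x_a],\qquad e_a'=\mathbb E_a[(t_a-\bar\phi_a)x_a].$$

By Lemma 3.1(b), inequality (B.3) applies to the pair $(\bar y_a-t_a)x_a$ and $(y_a-t_a)x_a$. It also applies to the pair $g_{t_a,\theta_a}$ and $(s_a^\lambda-\theta_a)x_a$. This gives

$$|e_a|\le3\eta\,\mathbb E_a[(y_a-t_a)x_a]+3Z_a,\qquad|e_a+\lambda e_a'|\le3(1+\lambda)\big(\eta\,\mathbb E_a[(s_a^\lambda-\theta_a)x_a]+Z_a\big).$$

If $a$ trades with $a'$, then $t_a\ge\theta_a\ge1-y_{a'}$, so $y_a-t_a$ is at most the GFT of her edge. Hence $\sum_a(y_a-t_a)x_a\le2W(y)$. By (2.1), $(1+\lambda)\sum_a(s_a^\lambda-\theta_a)x_a\le2X$. The training event and Lemma 3.3 give $(1+2\lambda_0)Z\le5\eta\,\mathrm{FB}$.

Since $\eta\,\mathrm{FB}=\tau/150$, both $\sum_a\mathbb E|e_a|$ and $\sum_a\mathbb E|e_a+\lambda e_a'|$ are $O(\tau)$. As $\lambda\ge\lambda_0/2$, it follows that $\sum_a\mathbb E|e_a'|=O(\tau/\lambda_0)$. Combining these bounds with (C.4) proves the lemma. ∎

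### C.5 Proof of Theorem 4.5

Lemma 4.2 gives the incentive properties, and (3.1) gives the sample count. The assumption on $\varepsilon$ means that $\tau\ge50\sqrt r$. Since $\mathrm{SB}\le\mathrm{FB}$, Lemmas 4.3 and 4.4 provide a constant $C_3$, independent of $K$, such that

$$\mathrm{GFT}_D(\widehat M)\ge\mathrm{SB}-(K+C_3)\tau,\qquad\mathrm{Rev}_D(\widehat M)\ge\Big(\frac K2-C_3\Big)\frac\tau{\lambda_0}.$$

Take $K=\max\{5,2C_3\}$. The revenue is then nonnegative, and the GFT loss is at most $2K\tau=\varepsilon$. ∎

## D PROOFS FOR SECTION 5

We use a standard consequence of the data-processing inequality. Suppose an event about the learner's output has probability at least $2/5$ when the samples come from $D$, and at most $\gamma\le1/4$ when they come from $D'$. Then

$$m\,\mathrm{KL}(D\|D')\ge\mathrm{KL}\big(\mathrm{Ber}(2/5)\,\|\,\mathrm{Ber}(\gamma)\big)=\Omega(\log(1/\gamma)).\tag{D.1}$$

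### D.1 Proof of Lemma 5.1

The definition of $\phi$ gives $\mathbb E[\phi(y)\mathbf 1\{y\ge z_j\}]=z_j\Pr[y\ge z_j]$. With (A.1), this shows that every admissible mechanism has revenue at most $\mathbb E\,w(N;\phi)$.

A deterministic monotone rule attains this revenue with a DSIC and IR implementation. Round reports down to the support, cancel all trade if some report is below its support, and charge thresholds.

For an admissible WBB mechanism,

$$\mathrm{GFT}\le\mathrm{GFT}+\tfrac16\mathrm{Rev}\le\tfrac76\mathbb E\,w(N;s)\le\tfrac76\mathbb EW(s).$$

A balanced optimizer makes all three inequalities tight. The claims follow. ∎

### D.2 Proof of Theorem 5.2

**A balanced optimizer.** Consider two rules for one star, breaking ties by buyer index. Under both, a seller of type $1$ trades with the buyer of highest positive score, if there is one. A seller of type $1/8$ never trades under the first rule. Under the second, she trades with a buyer of type $1$, if there is one. Both rules are monotone and maximize $w(\cdot\,;s)$.

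The first rule pays the seller nothing, so its revenue is nonnegative. For the second, let $P_1$ and $P_2$ be the probabilities that the highest buyer type is $1$ and $1/4$, respectively. Then $P_1\le kp$ and $P_2\ge kp(1-2p)^{k-1}\ge kp/2$. Its revenue is at most

$$\tfrac12\big(P_1-\tfrac12P_2\big)-\tfrac38P_1=\tfrac18(P_1-2P_2)\le0.$$

Some mixture of the two has zero revenue. Using such a mixture in every star gives a balanced optimizer for $D_\zeta$.

**Success identifies most signs.** Let $\mathcal E_i$ be the event that buyer $i$ has type $1/32$, the other buyers of her star have type $0$, and its seller has type $1$. For a mechanism $M$, let $\psi_i$ be the probability under $D_\zeta$ that $i$ trades, given $\mathcal E_i$. For fixed $M$, this number does not depend on $\zeta_i$. Put $\mathrm{err}_i=1-\psi_i$ if $\zeta_i=1$, and $\mathrm{err}_i=\psi_i$ otherwise. Let $\mathrm{err}(M,\zeta)$ be the average over the $rk$ buyers.

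The loss $W(s)-w(N;s)$ is a sum of nonnegative losses, one per star. Within a star, the events $\mathcal E_i$ are disjoint. Each has probability at least $p(1+\zeta_i\delta)(1-5kp)\ge p(1+\zeta_i\delta)/2$. A wrong decision on $\mathcal E_i$ costs at least $\delta/(32(1+\zeta_i\delta))$. Hence

$$\mathbb E[W(s)-w(N;s)]\ge\frac{p\delta}{64}\sum_i\mathrm{err}_i=\frac{r\delta}{768}\,\mathrm{err}(M,\zeta).$$

Set $\delta=7680\,\varepsilon/r$, which is at most $1/2$ for small $c$. By Lemma 5.1, success on $D_\zeta$ implies $\mathrm{err}(M,\zeta)\le1/10$.

**Dependence on $d$.** The buyer laws with $\zeta_i\in\{-1,0,1\}$ have pairwise $\chi^2$-divergence $O(p\delta^2)$, and hence pairwise KL divergence $O(p\delta^2)$. We follow Assouad's method (Tsybakov, 2009).

Draw $\zeta$ uniformly and train on $D_\zeta$. Conditioning on $\zeta_{-i}$ and applying Pinsker's inequality gives $\mathbb E\,\mathrm{err}_i\ge\frac12-O(\sqrt{mp\delta^2})$. A valid learner has $\mathbb E\,\mathrm{err}\le\frac1{10}+\frac14$. Since $k\ge d/(3r)$, we obtain $m=\Omega(1/(p\delta^2))=\Omega(dr/\varepsilon^2)$.

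**Dependence on $\gamma$.** Now train on $D_0$, the law with every $\zeta_i=0$, and draw $\zeta\in\{\pm1\}^B$ uniformly and independently of the output $M$. Then $\mathbb E\,\mathrm{err}(M,\zeta)=1/2$.

So for some fixed $\zeta$, the event $\mathrm{err}(M,\zeta)>1/10$ has probability at least $2/5$ when training on $D_0$. It has probability at most $\gamma$ when training on $D_\zeta$. Since $\mathrm{KL}(D_0\|D_\zeta)=O(rkp\delta^2)=O(\varepsilon^2/r)$, inequality (D.1) gives $m=\Omega(r\varepsilon^{-2}\log(1/\gamma))$. ∎

### D.3 Proof of Lemma 5.3

Type $1/5$ has $\phi=-3/5$ and $s=3/35$. An edge of the first group therefore behaves as follows.

| High endpoints | Probability | GFT | Virtual revenue | Score weight |
|---|---|---|---|---|
| 2 | $1/4$ | $1$ | $1$ | $1$ |
| 1 | $1/2$ | $1/5$ | $-3/5$ | $3/35$ |
| 0 | $1/4$ | $-3/5$ | $-11/5$ | $-29/35$ |

Let $N_1$ consist of the first-group edges with at least one high endpoint. Let $G_1,R_1,W_1$ be its GFT, virtual revenue, and score weight. These are sums of $n$ independent, identically distributed bounded terms. Their means are $7n/20$, $-n/20$, and $41n/140$, respectively. For the whole second group $N_2$, all three quantities equal $nb$.

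**Choosing $b$.** Select $N^*=N_1$ if $W_1>nb$, and $N^*=N_2$ if $W_1<nb$. Resolve ties by a biased coin tossed in advance. This is a lottery over two monotone rules, and it maximizes $w(\cdot\,;s)$.

Its revenue is $-n/20$ at $b=0$ and $n$ at $b=1$. The revenue is continuous in $b$ except at finitely many points, where varying the bias fills the jump. So some value $b=b_n$ and some bias give a balanced optimizer.

Let $O_n$ indicate that this optimizer chooses the first group, and put $q_n=\mathbb EO_n$. Zero revenue means $\mathbb E[O_nR_1]+(1-q_n)nb_n=0$. Since $R_1$ has variance $O(n)$,

$$q_n/20=(1-q_n)b_n+O(n^{-1/2}).\tag{D.2}$$

If $b_n$ converged along a subsequence to a limit below $41/140$, the law of large numbers would give $q_n\to1$ there. A limit above $41/140$ would give $q_n\to0$. Both contradict (D.2). Hence $b_n\to41/140$, and then $q_n\to41/48$.

**The optimizer is correlated with $Y$.** By the central limit theorem, the standardized $W_1$ and $Y$ converge jointly to standard normal variables $(\mathsf X,\mathsf Y)$. Their correlation is positive, because an edge's contribution to $W_1$ increases strictly with its number of high endpoints.

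Since $q_n$ has a limit in $(0,1)$, the standardized threshold $nb_n$ converges to a finite $z$. As $\mathbb EY^2=1$, uniform integrability gives

$$\mathbb E[O_nY]\to\mathbb E[\mathsf Y\,\mathbf 1\{\mathsf X>z\}]=:\omega>0.$$

The optimizer's realized GFT is $w(N^*;y)=nb_n+O_n(G_1-nb_n)$, and $G_1/n\to7/20$ in $L^2$. Therefore

$$\frac1n\mathbb E[w(N^*;y)Y]\to\Big(\frac7{20}-\frac{41}{140}\Big)\omega=:3\alpha>0.\tag{D.3}$$

**Successful mechanisms are close to the optimizer.** Let $N$ be the matching of a successful mechanism, and put $\ell=W(s)-w(N;s)\ge0$. Lemma 5.1 gives $\mathbb E\ell\le c'\sqrt n$. Consider the event

$$\ell<\sqrt{c'n}\le|W_1-nb_n|.$$

By Markov's inequality and the Berry–Esseen theorem, it fails with probability $O(\sqrt{c'}+n^{-1/2})$.

On this event, $N$ lies in the same group as $N^*$, since any matching in the other group loses at least $|W_1-nb_n|$. For large $n$, each edge of $N\triangle N^*$ then adds at least $3/35$ to $\ell$ and changes GFT by at most $1$. So the two realized GFTs differ by at most $12\sqrt{c'n}$. Off the event, they differ by at most $2n$.

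For small $c'$ and large $n$, it follows that $\|w(N;y)-w(N^*;y)\|_2\le\alpha n$. By (D.3), we may also assume $\mathbb E[w(N^*;y)Y]\ge2\alpha n$. The Cauchy–Schwarz inequality gives $\mathbb E[w(N;y)Y]\ge\alpha n$. ∎

### D.4 Proof of Theorem 5.4

If $r$ is below a sufficiently large universal constant, Theorem 5.2 already gives the bound. Otherwise put $n=\lfloor r/2\rfloor$, and let $D$ be the instance of Lemma 5.3. It has $4n\le d$ agents and feasible matchings of size at most $n\le r$. For small $c$, we have $\varepsilon\le c'\sqrt n$. Set

$$\kappa=\frac{3\varepsilon}{\alpha n}=O(n^{-1/2}),\qquad\delta=\frac\kappa{\sqrt{2n}}.$$

Obtain $D'$ from $D$ by giving each first-group agent type $1$ with probability $(1+\delta)/2$.

**The GFT of a successful mechanism rises.** The likelihood ratio of $D'$ to $D$ is $\prod_a(1+\delta\chi_a)=1+\kappa Y+\Xi$, where $\Xi$ collects the terms of degree at least two. By orthogonality of the monomials,

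$$\mathbb E_D\Xi^2=(1+\delta^2)^{2n}-1-\kappa^2\le\kappa^4.$$

Let $M$ succeed on $D$. Since $|w(N;y)|\le n$, Lemma 5.3 gives

$$\mathrm{GFT}_{D'}(M)\ge\mathrm{GFT}_D(M)+\kappa\alpha n-n\kappa^2\ge\mathrm{SB}(D)+2\varepsilon-n\kappa^2.$$

**The second best rises much less.** Under $D'$, the score of type $1/5$ is lower than under $D$, and all other scores are unchanged. Couple $D$ and $D'$ monotonically. In expectation $n\delta$ agents change type, and each change raises $W(s)$ by at most $1$. By Lemma 5.1,

$$\mathrm{SB}(D')\le\mathrm{SB}(D)+\tfrac76n\delta\le\mathrm{SB}(D)+\kappa\sqrt n.$$

**Conclusion.** For large $n$,

$$n\kappa^2+\kappa\sqrt n=\frac{3\varepsilon}\alpha\big(\kappa+n^{-1/2}\big)<2\varepsilon.$$

Hence $\mathrm{GFT}_{D'}(M)>\mathrm{SB}(D')$, so $M$ cannot be both admissible and WBB under $D'$. No mechanism succeeds on both distributions.

Apply (D.1) to the event that the output succeeds on $D$. Since $\mathrm{KL}(D\|D')=-n\log(1-\delta^2)\le\kappa^2$, we conclude that

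$$m=\Omega\big(\kappa^{-2}\log(1/\gamma)\big)=\Omega\big(r^2\varepsilon^{-2}\log(1/\gamma)\big).\qquad∎$$
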